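# Doubling Is Too Fast: The Critical Growth Ratio of Generalized Hard Thresholding Pursuit Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract** Bouchot's ($f$-HTP) algorithms keep $f(n)$ indices at iteration $n$, and so can reach an unknown sparsity $s$ quickly. We ask how fast $f$ may grow before it costs extra measurements. We answer this for Gaussian matrices and vectors with Gaussian or linearly decaying entries, when the dimension $N$ is at least a large fixed power of the number $m$ of measurements. The schedule $f(n)=\lceil b^{n-1}\rceil$ works with $m\asymp s\ln N$ if $b\le 3/2$. If $b>3/2$ and $N$ is polynomial in $s$, the transition from failure to success occurs at $m\asymp s(\ln s/\ln\ln s)^{\gamma}$, where $\gamma=\log_{3/2}b$. For doubling, $\gamma=1.7095\ldots$. The reason is that the algorithm converges superlinearly, with order exactly $3/2$. We determine its number of iterations up to an additive constant. For the classical Hard Thresholding Pursuit with $m\asymp s\ln N$, this number is $\log_{3/2}\ln s+O(1)$, whereas earlier bounds give $O(\ln s)$.

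## 1 Growing Index Sets and Sparse Signal Recovery

We study the exact recovery of an $s$-sparse vector $x\in\mathbb R^N$ from $y=Ax\in\mathbb R^m$, where $A$ has independent $\mathcal N(0,1/m)$ entries. Hard Thresholding Pursuit (HTP) [Fou11] solves this problem with $m\asymp s\ln N$, but it needs to know $s$. Its graded version (GHTP) [BFH16] does not, but it needs at least $s$ iterations.

Bouchot [Bou14] therefore let the index set grow along an arbitrary schedule, the fastest of his examples being doubling. Such a schedule reaches size $s$ almost at once. Soon afterwards it also reaches size $m$, where least squares becomes useless, so the support must be found in between. We ask which growth ratios leave enough time, and how many measurements the others require. The vectors we treat include the Gaussian and linear test vectors of [Bou14].

Section 2 recalls earlier work and gives a first doubly logarithmic bound. Section 3 states the main theorem and derives the critical ratio. Sections 4 and 5 prove the lower and the upper bound.

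The following notation is used throughout.

- $a_j$ is the $j$th column of $A$, and $\|\cdot\|$ is the Euclidean or operator norm.
- $S$ is the support of $x$, with $|S|=s$. The set $B_k\subset S$ indexes the $k$ nonzero entries of smallest modulus.
- $\bar T$ is the complement of $T$, and $x_T$ is the restriction of $x$ to $T$, padded with zeros when needed.
- $P_T$ is the projector onto the range of $A_T$, and $P_T^\perp=I-P_T$. For a vector $u$, the projector onto $u^\perp$ is $P_u^\perp$.
- $h=\sqrt{\ln(N)/m}$, $\ \sigma=\sqrt{\ln(m)/m}$, $\ [J]=h\sqrt{|J|}$ for an index set $J$, and $\delta=[S]$.
- Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ in the proofs depend only on the parameter $\Lambda$ of Section 2.2.

## 2 ($f$-HTP), Ramps and Regular Schedules

### 2.1 Previous Results

Let $f$ be nondecreasing, $S^0=\emptyset$ and $x^0=0$. With $r^n=y-Ax^n$ and $z^n=x^n+A^*r^n$, the ($f$-HTP) algorithm reads

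$$S^n:=\{\text{indices of the } f(n) \text{ largest entries of } |z^{n-1}|\},$$
$$x^n:=\operatorname{argmin}\{\|y-Az\|:\ \operatorname{supp}(z)\subset S^n\}.$$

(HTP) is the case $f\equiv s$. Once $f(n)\ge m$, the residual vanishes whatever the index set, and we regard the run as over. Thus $x$ is *recovered* if $x^n=x$ for some $n$ with $f(n)<m$. For such $n$, the statements $x^n=x$, $S\subset S^n$ and $r^n=0$ are almost surely equivalent.

Under a restricted isometry condition, (HTP) stops after $O(s)$ iterations [BFH16]. It also stops after a number of iterations logarithmic in $\|x\|/\min_{j\in S}|x_j|$ [Fou11]. Similar bounds hold for Subspace Pursuit [DM09]. For our matrices and vectors, the logarithmic bound is of order

$$W:=1+\frac{\ln s}{\ln\big(m/(s\ln N)\big)}=\frac{\ln(1/h)}{\ln(1/\delta)}.$$

We will replace $W$ by $\log_{3/2}W$.

For general $f$, the guarantees of [Bou14] require restricted isometry at an order comparable to the final value of $f$. For doubling, this order is superpolynomial in $s$, even for power-law vectors. The quadratic convergence proved in [ZXQ21] is local and does not give a doubly logarithmic bound on the time needed to find the support. The state evolution of [CCPV25] concerns Lipschitz and smooth strongly convex updates, which excludes the selection step.

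### 2.2 Ramps and Regular Schedules

**Definition 1** The vector $x$ is a *$\Lambda$-ramp* if, for some $a>0$,
$$\Lambda^{-1}ak^{3/2}\le\|x_{B_k}\|\le\Lambda ak^{3/2},\qquad 1\le k\le s.$$

A linear vector, with moduli $1/s,2/s,\dots,1$, is a $2$-ramp. A vector with $s$ independent standard normal entries is a $\Lambda(\varepsilon)$-ramp with probability at least $1-\varepsilon$, uniformly in $s$. Indeed, its $k$th smallest modulus is below $k/(ts)$ with probability at most $\binom sk(k/(ts))^k\le(3/t)^k$. For $k\le s/2$, comparison with exponential order statistics bounds these moduli by $(4/s)(E_1+\dots+E_k)$, with independent standard exponentials $E_i$. Markov's inequality for $\|x\|^2$ covers $k>s/2$.

The algorithm is scale invariant, so we always take $a=h^3$. Then
$$[J]^3\le\Lambda\|x_J\|\quad(J\subset S),\qquad \|x_{B_k}\|\asymp[B_k]^3. \tag{1}$$
For $0<\rho\le\delta/2$, put $L(\rho)=B_{\lfloor\rho^2/h^2\rfloor}$. This set is nonempty exactly when $\rho\ge h$. The $k$th smallest modulus is at least $\|x_{B_k}\|/\sqrt k$, and for $k\le s/2$ it is at most $\|x_{B_{2k}}\|/\sqrt k$. Hence
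$$|x_j|\lesssim h\rho^2\ \text{ on }L(\rho),\qquad |x_j|\gtrsim h\rho^2\ \text{ on }S\setminus L(\rho),\qquad \|x_{L(\rho)}\|\asymp\rho^3\ \text{ if }\rho\ge h. \tag{2}$$

**Definition 2** Put $f(n)=0$ for $n\le0$, and let $n_0$ be the first $n$ with $f(n)\ge s$. The schedule is *$\Lambda$-regular* if
$$n_0\le\Lambda s,\qquad f(n_0-2)\le(1-1/\Lambda)s,\qquad f(n_0+i)\le\Lambda^{i+1}s\quad(i\ge0).$$

The schedule of (HTP) is $2$-regular. For $b>1$, the schedule $\lceil b^{n-1}\rceil$ is $\Lambda(b)$-regular for every $s$.

### 2.3 First Results

In this subsection $Ks\ln N\le m\le N$, with $K$ a large constant.

#### 2.3.1 Preparatory Lemmas

For $v\in\mathbb R^m$, let $\Phi_T(v)\in\mathbb R^N$ equal $A_T^\dagger v$ on $T$ and $A^*P_T^\perp v$ on $\bar T$. Thus $z^n=\Phi_{S^n}(y)$. We compare $\Phi_T$ with $\Phi_S$ through the principal pivot transform of $A^*A$ on $S$,
$$\Gamma=\begin{pmatrix}(A_S^*A_S)^{-1}&A_S^\dagger A_{\bar S}\\-(A_S^\dagger A_{\bar S})^*&A_{\bar S}^*P_S^\perp A_{\bar S}\end{pmatrix}=\Delta+H.$$
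Here $\Delta$ is diagonal, equal to $1/c_0$ on $S$ and to $c_0$ on $\bar S$, with $c_0=1-s/m$. The definitions give
$$\Phi_S(v)=(A^*v)_{\bar S}+\Gamma(A^*v)_S,\qquad \Phi_S(A\beta)=\beta_S+\Gamma\beta_{\bar S}. \tag{3}$$

**Lemma 1** *With probability at least $1-1/N$, every $\Omega$ with $|\Omega|\le3s$ satisfies*
$$\|A_\Omega^*A_\Omega-I\|\lesssim[\Omega],\qquad\|H_{\Omega\Omega}\|\lesssim[\Omega].$$
*With probability at least $1-m^{-20}$, both norms are $\lesssim\sigma\sqrt{|\Omega|}$ for every $\Omega\subset S$.*

*Proof.* The singular values of a $d\times k$ standard Gaussian matrix, $d\geq k$, lie within $\sqrt k+\sqrt{2t}$ of $\sqrt d$, except with probability $2e^{-t}$ [FR13, Ch. 9]. This applies directly to $A_\Omega$.

If $\Omega\subset S$, then $(\Gamma_{\Omega\Omega})^{-1}=A_\Omega^*P^\perp_{S\setminus\Omega}A_\Omega$ is Wishart with $m-s+|\Omega|$ degrees of freedom. If $\Omega\subset\bar S$, then $\Gamma_{\Omega\Omega}$ is Wishart with $m-s$ degrees of freedom. Given $A_S$, a mixed block is a row submatrix of $A_S^\dagger$ times an independent Gaussian matrix, and $\|A_S^\dagger\|\le2$ on the event already obtained.

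For $|\Omega|=k$, each block therefore deviates by $O(\sqrt{(k+t)/m})$, except with probability $O(e^{-t})$. Take $t=5k\ln N$, respectively $t=30k\ln m$, and sum over $\Omega$. $\square$

We work on the first event from now on, and from Section 4 onward on both.

**Lemma 2** *Let $M=S\setminus T$ and $D=M\cup(T\setminus S)$, and suppose $|D|\le2s$ and $|J|\le s$. Then*
$$\|\Phi_T(v)_J\|\lesssim\|\Phi_S(v)_J\|+[J\cup D]\,\|\Phi_S(v)_D\|. \tag{4}$$
*Moreover, $w=\Phi_T(y)-x_{S\cap T}-c_0x_M$ satisfies*
$$\|w_J\|\lesssim[J\cup D]\,\|x_M\|, \tag{5}$$
$$\|w_J\|\lesssim\|(Hx_M)_J\|+[J\cup D]\,[D]\,\|x_M\|. \tag{6}$$
*On the second event of Lemma 1, $[J\cup D]$ may be replaced by $\sigma\sqrt{|J\cup D|}$ when $T\cup J\subset S$.*

*Proof.* Let $\zeta=\Phi_T(v)$. Applying (3) to the two terms of $v=A\zeta_T+P_T^\perp v$ gives
$$\Phi_S(v)=\zeta_{\bar D}+\Delta\zeta_D+H\zeta_D.$$
Restriction to $D$ gives $\|\zeta_D\|\lesssim\|\Phi_S(v)_D\|$, and restriction to $J$ then gives (4). For $v=y$ we have $\Phi_S(y)=x$, so
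$$w_{\bar D}+\Delta w_D=-H\zeta_D=-c_0Hx_M-Hw_D.$$
The first equality gives (5) and $\|w_D\|\lesssim[D]\|x_M\|$. The second then gives (6). $\square$

**Lemma 3** *Let $T$ index the $k$ largest entries of $|z|$, and let $M=S\setminus T$ and $d=\max(s-k,0)$. There is $J\subset T\setminus S$ with $|J|\le|M|$ and*
$$\|z_M\|\le\|z_J\|+\|z_{B_d}\|.$$

*Proof.* If $k\ge s$, take any $|M|$ elements of $T\setminus S$. Otherwise take $J=T\setminus S$ and expand $\|z_T\|^2\ge\|z_{S\setminus B_d}\|^2$. $\square$

#### 2.3.2 Superlinear Decay

Write $M_n=S\setminus S^n$ and $e_n=\|x_{M_n}\|$. The preceding lemmas already give a doubly logarithmic bound, without requiring $N$ to be much larger than $m$.

**Proposition 1** *Fix $S$ and let $Ks\ln N\le m\le N$. With probability at least $1-1/N$, (HTP) recovers every $\Lambda$-ramp supported on $S$ within $\log_{4/3}W+C$ iterations. The constants $K$ and $C$ depend only on $\Lambda$.*

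*Proof.* For $T=S^n$ we have $|D|\le2|M_n|$. Lemma 3, (5) and (1) give
$$e_{n+1}\lesssim(e_{n+1}^{1/3}+e_n^{1/3})e_n.$$
Hence $e_{n+1}\lesssim e_n^{4/3}$ while $e_n\le1$. Since $e_0\lesssim\delta^3$, we get $e_n\le\delta^{(4/3)^n}$ for $K$ large. By (1), $M_n$ is empty once $e_n<h^3/\Lambda$. $\square$

## 3 Nonuniform Recovery via ($f$-HTP)

### 3.1 General Result

Proposition 1 does not have the right exponent. Its proof also breaks down for growing schedules, whose index sets consist mostly of wrong indices. Our main result removes both defects.

**Theorem 1** *For every $\Lambda\ge2$ there are constants $K$ and $C$ with the following property. Let $x$ be a fixed $\Lambda$-ramp, let $f$ be $\Lambda$-regular, and let*
$$Ks\ln N\le m\le N^{1/K}. \tag{7}$$
*Put $\nu=\log_{3/2}W$. With probability at least $1-1/m$:*

1. *$S^n\subset S$ for all $n\le n_0-2$;*
2. *$x^n\ne x$ for all $n\le n_0+\nu-C$ with $f(n)<m$;*
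3. *if $f(n)\le m/10$ for all $n\le n_0+\nu+C$, then $x^n=x$ for some $n\le n_0+\nu+C$.*

In particular, (HTP) takes $\log_{3/2}W+O(1)$ iterations.

**Remark 1** The exponent can be guessed by treating $A^*r^n$ as signal plus fresh Gaussian noise, as in [DTDS12]. If the $k$ smallest of the entries $1,\dots,s$ are missing, the residual has norm about $k^{3/2}$. Wrong columns then reach correlation about $hk^{3/2}$, so about $hk^{3/2}$ entries remain missing. The matrix is reused, however, and the noise is not fresh. The proof must show that it cannot concentrate on a few large entries and expel them from the index set.

### 3.2 The Case of Geometric Schedules

**Corollary 1** *Let $f(n)=\lceil b^{n-1}\rceil$ with $b>1$, let $\gamma=\log_{3/2}b$, and let $x$ be a fixed $\Lambda$-ramp. There are $K,c',C'>0$, depending only on $b$ and $\Lambda$, such that under (7) the following hold with probability at least $1-1/m$.*

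1. *The vector $x$ is recovered if $m\ge C'sW^\gamma$, and is not recovered if $m\le c'sW^\gamma$.*
2. *If $b\le3/2$, then $x$ is recovered.*
3. *Let $b>3/2$ and $N=\lceil s^a\rceil$ for a fixed $a\ge2K$, and let $s$ be large. Put*
$$m_*=s\left(\frac{\ln s}{\ln\ln s}\right)^{\gamma}.$$
*Then $x$ is recovered if $m\ge C'm_*$, and is not recovered if $m\le c'm_*$.*

In the last case $m_*/(s\ln N)\to\infty$, so $3/2$ is the critical ratio.

*Proof.* We have $f(n)\asymp sb^{n-n_0}$ for $n\ge1$, and $b^\nu=W^\gamma$. Theorem 1 gives the first claim. If $\gamma\le1$, then $W^\gamma\le1+\ln s\le2\ln N$, and the second claim follows after enlarging $K$.

For the third claim, note that $sW^\gamma/m$ decreases in $m$. At $m=tm_*$ with $t$ fixed, we have $\ln(m/(s\ln N))\sim(\gamma-1)\ln\ln s$. Hence $sW^\gamma/m\to(\gamma-1)^{-\gamma}/t$. Apply the first claim and adjust the constants. $\square$

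## 4 Entries That Cannot Be Selected

### 4.1 Useful Inequalities

We choose three constants in order: a small $c_1$, a much smaller $\omega$, and a large $K\ge\omega^{-20}$. By (7),
$$\delta\le\omega^{10},\qquad\sigma\le\omega^{10}h. \tag{8}$$
Implied constants never depend on $\omega$ or $K$. They do not depend on $c_1$ in this section, but they may in Section 5.

*With high probability* (w.h.p.) means with failure probability at most $m^{-20}$. We use at most $m^{10}$ such statements. Each is a tail or coupling bound under its own stated conditioning. All further deductions are deterministic on the intersection of these events.

**Lemma 4** *W.h.p., for every unit vector $u$, at least $m^3$ indices $l\notin S$ satisfy $|\langle a_l,u\rangle|\ge h$.*

*Proof.* For fixed $u$, each column satisfies $|\langle a_l,u\rangle|\ge1.2h$ with probability at least $N^{-3/4}$. By Chernoff's bound, fewer than $m^3$ do so with probability at most $\exp(-N^{1/4}/16)$. Take a union bound over an $(h/10)$-net of the sphere of size at most $\exp(m^2)$, and use $\|a_l\|\le2$. $\square$

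Active columns are orthogonal to the residual. Consequently, when $f(n)<m$,
$$|z_j^{n-1}|\ge h\|r^{n-1}\|\qquad\text{for all }j\in S^n. \tag{9}$$

### 4.2 A Restricted Run

Let $n_1\ge0$ be the last $n$ with $f(n)<s$ and $h\sqrt{s-f(n)}\ge\omega\delta^{4/3}$. Regularity gives $n_1\in\{n_0-2,n_0-1\}$. Put
$$k_0=s-f(n_1),\quad\mu=h\sqrt{k_0},\quad\rho_1=c_1\mu,\quad\rho_{n+1}=c_1\rho_n^{3/2},\quad L_n=L(\rho_n).$$
**From now on, iteration $n_1+n$ is called step $n$**, and all iterates are indexed by steps.

Let $\bar n$ be the first $n\ge1$ with $\rho_n<h$. Since $c_1^2\rho_n=(c_1^2\rho_1)^{(3/2)^{n-1}}$ and $\delta^2\le c_1^2\rho_1\le\delta$, we have
$$\bar n=\nu+O(1). \tag{10}$$

Following an idea of [TG07], we analyze a *restricted run*. At steps $n\le0$ it selects only within $S\setminus L_1$. At steps $n\ge1$ it selects only outside $L_{n+1}$. All conditional distributions below refer to this run.

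For $n\ge1$, its index sets and residuals before step $n$ are determined by
$$\mathcal G_n=\big(y,\ (a_j)_{j\notin L_n}\big).$$
Suppose $L=L_n$ is nonempty. Given $\mathcal G_n$, the vector $Ax_L$ is known, while $A_L$ restricted to $x_L^\perp$ keeps its original Gaussian law. So, for a vector $r$ determined by $\mathcal G_n$, w.h.p.
$$\langle a_j,r\rangle=x_j\frac{\langle Ax_L,r\rangle}{\|x_L\|^2}+O(\sigma\|r\|),\qquad j\in L. \tag{11}$$

**Proposition 2** *On the events above and in the proof, the restricted run coincides with ($f$-HTP) at all steps $n\le\bar n$ that select fewer than $m$ indices.*

*Proof.* Consider a step $n\le0$, and write $z=z^{n-1}$ and $r=r^{n-1}$. We have $\|x-x^{n-1}\|\lesssim\|r\|\le\|y\|\lesssim\delta^3$. Therefore
$$\|z_S-x\|=\|(A_S^*A_S-I)(x-x^{n-1})\|\lesssim\sigma\sqrt s\,\delta^3\le\omega^7\mu^3. \tag{12}$$
By (2), there is $c=c(\Lambda)>0$ with $|x_j|\ge2ch\mu^2$ on $S\setminus L(\mu/2)$. By (12), only $O(\omega^{14}k_0)$ entries of $z_S-x$ exceed $ch\mu^2$ in modulus. Thus at least $s-k_0$ indices of $S\setminus L_1$ have $|z_j|\ge ch\mu^2$, and the step selects at most $s-k_0$ indices.

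It remains to see that the forbidden indices stay below this level. The residual is a function of $A_S$. So w.h.p. every $l\notin S$ has
$$|z_l|\le2h\|r\|\lesssim h\delta^3\le\omega h\mu^2.$$
If $L=L_1$ is nonempty, (12) and (2) give $|\langle Ax_L,r\rangle|=|\langle x_L,z_L\rangle|\le2\|x_L\|^2$. By (11), $|z_j|\lesssim(c_1^2+\omega)h\mu^2$ on $L$. Both bounds are below $ch\mu^2$.

Now let $n\ge1$ and $j\in L_{n+1}$. By (11) and (2),
$$|z_j^{n-1}|\lesssim\big(h\rho_{n+1}^2\rho_n^{-3}+\sigma\big)\|r^{n-1}\|=(c_1^2h+\sigma)\|r^{n-1}\|.$$
By (9), the unrestricted algorithm does not select $j$ either. $\square$

The set $L_{n+1}$ is nonempty for $0\le n\le\bar n-2$. Together with (10), this proves the first two parts of Theorem 1.

## 5 Convergence with Order 3/2

Assume that every step $n\le\bar n$ selects at most $m/10$ indices. As long as $x$ has not been recovered, put $u_n=r^{n-1}/\|r^{n-1}\|$ for $n\ge1$.

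Let $V_0=S$. Let $U_n$ consist of the $m$ indices outside $V_{n-1}$ with the largest $|\langle a_l,u_n\rangle|$, and let $V_n=V_{n-1}\cup U_n$. By induction, $S^n\subset V_n$. The selected wrong indices split into *new* and *reused* ones:
$$F_n=S^n\cap U_n,\qquad R_n=(S^n\cap V_{n-1})\setminus S.$$
Put $\lambda_n=1+\Lambda^n\delta^2$. Regularity and $\rho_n\le\delta^{n/2}$ give
$$1+[F_n]^2\le\lambda_n\le\rho_n^{-1/100},\qquad\lambda_1\le2. \tag{13}$$

We prove three statements by induction on $n\le\bar n$. In the second, $J$ is any subset of $V_{n-1}$ with $|J|\le s$.

$$e_n\le\omega^2\rho_n^4,\qquad[R_n]\le\omega^2\rho_n, \tag{H1}$$
$$\|(A^*u_n)_J\|+\|\Phi_S(u_n)_J\|\le\omega^{-1}\big([J]+\rho_n^{-3}\|x_J\|\big)+\omega\rho_n/\lambda_n, \tag{H2}$$
$$|\langle u_k,u_n\rangle|\le1/4\qquad(1\le k<n). \tag{H3}$$

At $n=\bar n$, (H1) gives $e_n<h^3/\Lambda$, so $M_n=\emptyset$ by (1). The induction will therefore complete the proof of Theorem 1. It uses two Gaussian conditioning arguments in the spirit of [Bol14, BM11], one for the wrong columns and one for the columns in $L_n$.

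### 5.1 The Wrong Columns

For $l\in U_n$, put $t_l=\langle a_l,u_n\rangle$. Let $\mathcal F_n$ consist of $A_{V_{n-1}}$, the sets $U_1,\dots,U_n$, the numbers $(t_l)_{l\in U_n}$, and the auxiliary vectors of the next lemma from earlier steps. These data determine $S^n$.

**Lemma 5** *On an enlarged probability space there are independent $\mathcal N(0,I/m)$ vectors $(g_l)_{l\in U_n}$, independent of $\mathcal F_n$, with the following property. W.h.p., if (H3) and the event of Lemma 4 hold, then*
$$a_l=t_lu_n+P_{u_n}^\perp g_l,\qquad|t_l|\le2h\qquad(l\in U_n).$$

*Proof.* Let $\tau_k=\min_{l\in U_k}|t_l|$. Lemma 4 gives $\tau_k\ge h$. Fix $A_{V_{n-1}}$ and $U_1,\dots,U_{n-1}$. The only constraint this puts on the other columns is that each lies in
$$\mathcal Q=\{a:\ |\langle a,u_k\rangle|<\tau_k\text{ for }1\le k<n\}.$$
They are thus independent Gaussian vectors conditioned on $\mathcal Q$, a set of probability at least $1/2$. Hence $\max|t_l|\le2h$, except with probability $4/N$.

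Revealing $U_n$ and the $t_l$ involves only the components along $u_n$. The vectors $P_{u_n}^\perp a_l$, $l\in U_n$, are then independent Gaussians, each conditioned on $a_l\in\mathcal Q$. By (H3), $|t_l\langle u_n,u_k\rangle|\le h/2$. Each conditioning event therefore has probability at least $1-2nN^{-1/8}$. Couple these vectors maximally with unconditioned ones, and add independent components along $u_n$. If (H3) or the bounds on $\tau_k$ and $t_l$ fail, draw the $g_l$ independently of everything else. $\square$

Label the auxiliary vectors by step and by position in $U_n$, with independent draws for steps that are not performed. They form at most $m^2$ independent Gaussian vectors, independent of $A_S$. The mixed-block argument of Lemma 1 shows that w.h.p., for all $O\subset S$ and every matrix $G_J$ made of $|J|$ of these vectors,
$$\big\|(A_S^\dagger G_J)_O\big\|\lesssim\sigma\sqrt{|J|+|O|}, \tag{14}$$
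where the subscript $O$ selects rows.

The next lemma describes the effect of the new columns on a least-squares problem. It allows up to $m/10$ of them, far beyond the range of restricted isometry.

**Lemma 6** *Let $P$ project onto a subspace $E\subset\mathbb R^m$ of dimension $d\ge m/2$. Let $u,a,v$ be unit vectors, let $t\in\mathbb R^k$ with $k\le m/10$, and let $g_1,\dots,g_k$ be independent $\mathcal N(0,I/m)$ vectors. Let $P'$ project onto the vectors of $E$ orthogonal to all $t_lu+P_u^\perp g_l$. With $\kappa=1-k/d$ and $\lambda=1+\|t\|^2$, w.h.p.*
$$\langle P'a,v\rangle=\kappa\langle Pa,v\rangle+O\big(\lambda|\langle Pa,u\rangle\langle Pv,u\rangle|+\sigma\big), \tag{15}$$
$$\|Pa\|^2\lesssim\lambda\big(\|P'a\|^2+\sigma\big). \tag{16}$$

*Proof.* We may assume $k\ge1$. Write $Pu=\|Pu\|\hat u$ with a unit vector $\hat u\in E$, and let $E'=E\cap\hat u^\perp$. Since $E'\perp u$, the projected columns form a matrix $\hat u\tau^*+Z$, where $Z$ is Gaussian in $E'$ and independent of $\tau$. The entries $\tau_l$ are independent normals with means $t_l\|Pu\|$ and variance $(1-\|Pu\|^2)/m$. Hence w.h.p.
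$$\big|\|\tau\|^2-k/m\big|\lesssim\lambda\|Pu\|^2+\sigma. \tag{17}$$

Multiply on the right by an orthogonal matrix so that only the first entry of $\tau$ is nonzero. Let $\Pi$ project onto the part of $E'$ orthogonal to the last $k-1$ columns. It is a uniformly random projector of rank $d-k$ in $E'$. With $Z_1$ the first column of $Z$ and $w=\|\tau\|\hat u+\Pi Z_1$,
$$P'=\hat u\hat u^*+\Pi-ww^*/\|w\|^2.$$
Put $q=(d-k)/m\ge2/5$, $a_0=\langle a,\hat u\rangle$ and $v_0=\langle v,\hat u\rangle$. Standard concentration gives, w.h.p.,
$$\langle\Pi a,v\rangle=\kappa(\langle Pa,v\rangle-a_0v_0)+O(\sigma),\qquad\|\Pi Z_1\|^2=q+O(\sigma),$$
and $|\langle\Pi Z_1,a\rangle|+|\langle\Pi Z_1,v\rangle|\lesssim\sigma$. Therefore
$$\langle P'a,v\rangle=\kappa\big(\langle Pa,v\rangle-a_0v_0\big)+\frac{q}{q+\|\tau\|^2}\,a_0v_0+O(\sigma).$$
The fraction is Lipschitz in $\|\tau\|^2$ and equals $\kappa$ at $\|\tau\|^2=k/m$. So (17) gives (15). Taking $v=a$ and using $\|\tau\|^2\lesssim\lambda$ gives (16). $\square$

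### 5.2 The First Step

We have $S^0\subset S$ and $[M_0]=\mu$. Moreover $e_0\asymp\mu^3$. The lower bound is (1). The upper bound follows from Lemma 3 with $J=\emptyset$ and (12), or directly if $n_1=0$. Lemma 1 gives $\|r^0\|\asymp e_0$.

By Lemma 2 and (8), the vector $w=z^0-x_{S^0}-c_0x_{M_0}$ satisfies
$$\|w_J\|\lesssim\omega^{10}([J]+\mu)\mu^3\qquad(J\subset S).$$
Now $(A^*u_1)_S=z^0_{M_0}/\|r^0\|$, and this vector has norm $O(1)$. By (3) and the second part of Lemma 1, the left side of (H2) is
$$\lesssim\mu^{-3}\|x_J\|+\omega^{10}([J]+\mu).$$
This proves (H2) for $n=1$. Condition (H3) is void, and $R_1=\emptyset$.

Apply Lemma 3 to step 1. Its wrong indices lie in $U_1$, and $d\le|M_1|$. Lemma 5 and (1) give
$$e_1\lesssim\big(e_1^{1/3}+\omega^{10}\mu\big)\mu^3+[B_d]^3.$$
If $d>0$, then $n_1=n_0-2$, so $\mu\asymp\delta$, and the choice of $n_1$ gives $[B_d]<\omega\delta^{4/3}$. In every case
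$$e_1\lesssim\mu^{9/2}+\omega^3\mu^4\lesssim\omega^3\rho_1^4,$$
which proves (H1).

### 5.3 The Error Is Spread Out

Assume (H1)–(H3) up to step $n$, and assume $M_n\ne\emptyset$. We drop the index $n$ from $\rho,\lambda,e,u,M,R,F,L$, and put $D=M\cup R$.

By (1) and (H1), $\rho\ge h$, so $\|x_L\|\asymp\rho^3$. Also
$$[M]\lesssim\rho^{4/3},\qquad[D]\lesssim\omega^2\rho,\qquad e/\|x_L\|\lesssim\omega^2\rho. \tag{18}$$
In particular $|D|\le s$. Inserting these bounds in (H2) gives, for $1\le k\le n$,
$$\|(A^*u_k)_M\|+\|\Phi_S(u_k)_M\|\lesssim\omega\rho_k,\qquad\|\Phi_S(u)_D\|\lesssim\omega\rho. \tag{19}$$
By Lemma 5, w.h.p. $\langle a_l,u\rangle$ and $\langle a_l,P_S^\perp u\rangle$ are $O(h)$ for $l\in U_n$. Thus (H2) extends to $J\subset V_n$, up to a constant factor.

In the rest of this subsection, $J\subset V_n$ is any set with $|J|\le s$, and
$$\mathcal B(J):=\big(\omega[J]+\omega^2\rho^2\big)e+\rho^{1/3}\|x_J\|.$$
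Lemma 1 only bounds $\|(Hx_M)_J\|$ by a multiple of $[J\cup M]e$. The following improvement is what raises the order from $4/3$ to $3/2$.

**Lemma 7** $\ \|(Hx_M)_J\|\lesssim\mathcal B(J)$.

*Proof.* Split $M$ into $O=M\setminus L$ and $Y=M\cap L$.

**The large missing entries.** By (2) and (H1), $[O]\lesssim e/\rho^2\le\omega^2\rho^2$. For $J\subset S$, Lemma 1 and (8) give
$$\|(Hx_O)_J\|\lesssim\sigma\sqrt{|J|+|O|}\,e\lesssim\mathcal B(J).$$
For $l\in U_k$ with $k\le n$, we have $(Hx_O)_l=-\langle A_S^\dagger a_l,x_O\rangle$, and w.h.p. $a_l=g_l+O(h)u_k$. By (19), the term in $u_k$ contributes $O(\omega he)$ per entry. The terms in $g_l$ are bounded by (14). Hence $\|(Hx_O)_J\|\lesssim\mathcal B(J)$ for all $J$.

**The small missing entries.** Assume $\eta=\|x_Y\|>0$. Put
$$Z=L\setminus Y,\qquad p=A_L^*u,\qquad\alpha=\eta^2/\|x_L\|^2.$$
By (18), $\sqrt\alpha\lesssim\omega^2\rho$ and $\|x_Z\|\asymp\rho^3$.

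Condition on $\mathcal G_n$ and $p$. This fixes $u$, $M$ and $V_n$, and leaves the Gaussian law of $P_u^\perp A_L$ on $x_L^\perp$ unchanged. The space $x_L^\perp\subset\mathbb R^L$ is the orthogonal sum of
$$\operatorname{span}(x_Y-\alpha x_L),\qquad\mathbb R^Y\cap x_Y^\perp,\qquad\mathbb R^Z\cap x_Z^\perp.$$
The restrictions of $P_u^\perp A_L$ to these three spaces are independent. Define
$$g=P_u^\perp A(x_Y-\alpha x_L)=Ax_Y-\alpha Ax_L-\alpha'u,\qquad\alpha'=\langle p,x_Y-\alpha x_L\rangle.$$
Then $g$ is centered Gaussian with covariance at most $\eta^2I/m$. Lemma 1 gives $\|g\|\lesssim\eta$, and (18) and (19) give $|\alpha'|\lesssim\omega\rho\eta$.

Consider the rank-one modification
$$A'=A_{S\setminus Y}+g\,x_Z^*/\|x_Z\|^2.$$
It maps $x_Z$ to the known vector $(1-\alpha)Ax_L-\alpha'u$, and it agrees with $A_{S\setminus Y}$ on $x_Z^\perp$. It therefore depends only on the third restriction. Its singular values are at least $1/2$, because $\|g\|/\|x_Z\|\lesssim\rho$.

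Put $\beta=A'^\dagger g$ and $r'=g-A'\beta$. Given $A'$, both are linear in $g$. So w.h.p.
$$\|\beta\|_\infty+|\langle u,r'\rangle|+\max_{l\in V_n\setminus S}|\langle a_l,r'\rangle|\lesssim\sigma\eta. \tag{20}$$
Write $A_Y^*r'=c_Yx_Y+\xi$ with $\xi\perp x_Y$. Then $|c_Y|\lesssim1$ and
$$\xi=\langle u,r'\rangle P_{x_Y}^\perp p_Y+P_{x_Y}^\perp A_Y^*P_u^\perp r'.$$
The matrix in the last term is the adjoint of the second restriction, which is independent of $r'$. Hence w.h.p. $\|\xi\|_\infty\lesssim\sigma\eta$.

We now return from $A'$ to $A$. Put
$$\theta=\langle x_Z,\beta\rangle/\|x_Z\|^2=O(\rho),\qquad\theta'=\langle g,r'\rangle/\|x_Z\|^2=O(\alpha).$$
The equations $g=A'\beta+r'$ and $A'^*r'=0$ give
$$(1-\theta)g=A\beta+r',\qquad(A^*r')_S=c_Yx_Y+\xi-\theta'x_Z.$$
Apply $\Phi_S$ to the first identity and use (3). We obtain
$$c_YHx_Y=(1-\theta-c_Y/c_0)\,x_Y-\varphi, \tag{21}$$
where
$$\varphi=(1-\theta)\big(\alpha x_L+\alpha'\Phi_S(u)\big)+\beta+(A^*r')_{\bar S}+\Gamma\xi-\theta'\Gamma x_Z.$$
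Up to constants, the terms of $\varphi$ have the following norms on $J$.

- The terms $\alpha x_L$ and $\theta'\Delta x_Z$ give $\rho^2\|x_J\|$.
- By (H2), the term $\alpha'\Phi_S(u)$ gives $(\rho[J]+\omega^2\rho^2)\eta+\rho^2\|x_J\|$.
- By the entrywise bounds, $\beta$, $(A^*r')_{\bar S}$ and $\Delta\xi$ give $\sigma\sqrt{|J|}\,\eta\le\omega[J]\eta$.
- The vectors $\xi$ and $\theta'x_Z$ are supported in $L$ and have norm $O(\omega^2\rho\eta)$. By Lemma 1, their images under $H$ give $([J]+\rho)\omega^2\rho\eta$.

Thus $\|\varphi_J\|\lesssim(\omega[J]+\omega^2\rho^2)\eta+\rho^2\|x_J\|$. Restricting (21) to $Y$ and using Lemma 1 shows that $|1-\theta-c_Y/c_0|\lesssim\rho$. In particular $c_Y\ge1/2$. Restricting (21) to $J$ now gives $\|(Hx_Y)_J\|\lesssim\mathcal B(J)$. $\square$

**Lemma 8** *There is $c_2\in[1/2,1]$ such that $w=z^n-x_{S\cap S^n}-c_2x_M$ satisfies $\|w_J\|\lesssim\mathcal B(J)$. Moreover $\|r^n\|\asymp e$, and (H3) holds at step $n+1$.*

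*Proof.* Let $T=S^n$, $T_0=T\setminus F$ and $v=Ax_M$. Then $z^n=x_{S\cap T}+\Phi_T(v)$ and $r^n=P_T^\perp v$.

We first ignore the new columns. Put
$$\psi=\Phi_{T_0}(v),\qquad w^\circ=\psi-c_0x_M,\qquad\zeta=\Phi_{T_0}(u).$$
Lemma 7, (6) and (18) give $\|w^\circ_J\|\lesssim\mathcal B(J)$. By (4), (19) and (H2),
$$|\langle u,P_{T_0}^\perp v\rangle|=|\langle\zeta_M,x_M\rangle|\lesssim\omega\rho e, \tag{22}$$
$$\|\zeta_J\|\lesssim\omega^{-1}\big([J]+\rho^{-3}\|x_J\|\big)+\omega\rho/\lambda. \tag{23}$$
In (23) we used $\lambda\rho\le1$, which follows from (13).

Next we restore the new columns, one entry at a time. For $j\in V_n$, write
$$\langle a,a'\rangle_j=\langle P^\perp_{T_0\setminus\{j\}}a,a'\rangle,\qquad\langle a,a'\rangle'_j=\langle P^\perp_{T\setminus\{j\}}a,a'\rangle.$$
The partial regression formula says that
$$\Phi_T(v)_j=\begin{cases}\langle a_j,v\rangle'_j,&j\notin T,\\ \langle a_j,v\rangle'_j/\langle a_j,a_j\rangle'_j,&j\in T,\end{cases}$$
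and likewise for $T_0$. Lemma 1 gives $\langle a_j,a_j\rangle_j\asymp1$. Hence $|\langle a_j,u\rangle_j|\asymp|\zeta_j|$ and $|\langle a_j,v\rangle_j|\asymp|\psi_j|$. By (22),
$$|\langle u,v\rangle_j|\lesssim\omega\rho e+\mathbf 1_{j\in T_0}|\zeta_j\psi_j|.$$

Condition on $\mathcal F_n$, and also on $g_j$ if $j\in U_n$. By Lemma 5, we may compare the two bilinear forms with Lemma 6, and $1+\|t\|^2\le4\lambda$ by (13). For every $j$, the factor in that lemma is within $O(1/m)$ of $\kappa=1-|F|/(m-|T_0|)$. Put $c_2=\kappa c_0$.

**If $|x_j|\le\rho^{7/2}$**, then (23) gives $\lambda\zeta_j^2\lesssim\lambda\rho/\omega^2\le\omega$. By (15), $\langle a_j,a_j\rangle'_j\asymp1$. Applying (15) to the numerator gives
$$|w_j|\lesssim|w_j^\circ|+\lambda\omega\rho e\,|\zeta_j|+\sigma e.$$
By (23), (13) and (8), the right side has norm $\lesssim\mathcal B(J)$ on $J$.

**If $|x_j|>\rho^{7/2}$**, then $j\in S\cap T$, since $e\le\rho^4$. As $\lambda\sigma\le\lambda\rho$ is small, (16) gives $\langle a_j,a_j\rangle'_j\gtrsim1/\lambda$. By Cauchy–Schwarz,
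$$|w_j|\lesssim\sqrt\lambda\,e\le\rho^{1/3}|x_j|.$$
This proves the first claim.

Finally, Lemma 1 gives $\|v\|\asymp e$ and $\|P_{T_0}v\|\lesssim\delta e$. By (15) and (22),
$$\|r^n\|^2=\kappa\|P_{T_0}^\perp v\|^2+O\big((\lambda\rho^2+\sigma)e^2\big)\asymp e^2.$$
In the same way, for $1\le k\le n$,
$$|\langle u_k,r^n\rangle|\lesssim|\langle(A^*u_k)_M,x_M\rangle|+(\delta+\lambda\omega\rho+\sigma)e\lesssim\omega e,$$
where we used (19). This gives (H3) at step $n+1$. $\square$

### 5.4 Recovery

It remains to prove (H1) and (H2) at step $n+1$.

**Reused indices.** Let $J\subset R_{n+1}$ with $|J|\le s$. By (9) and Lemma 8,
$$[J]e\lesssim\|z^n_J\|\lesssim(\omega[J]+\omega^2\rho^2)e.$$
So $[J]\lesssim\omega^2\rho^2$, and in particular $|J|<s$. It follows that $|R_{n+1}|<s$. Taking $J=R_{n+1}$ gives $[R_{n+1}]\le\omega^2\rho_{n+1}$.

**Missing entries.** Step $n+1$ selects at least $s$ indices. Take $J$ from Lemma 3. Lemma 8 bounds $z^n$ on $J\cap V_n$, and Lemma 5 gives $|z^n_l|\lesssim he$ on $U_{n+1}$. Hence, using (1),
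$$\tfrac12e_{n+1}\le\|z^n_J\|+\|w_{M_{n+1}}\|\lesssim\big(e_{n+1}^{1/3}+\omega^2\rho^2\big)e+\rho^{1/3}e_{n+1}.$$
The last term is absorbed on the left, and
$$e_{n+1}\lesssim e^{3/2}+\omega^2\rho^2e\lesssim\omega^3\rho^6.$$
Since $\rho_{n+1}^4=c_1^4\rho^6$ and $\omega$ was chosen after $c_1$, (H1) follows.

**The new residual.** Let $p=A^*u_{n+1}$. It vanishes on $S^n$ and equals $z^n/\|r^n\|$ elsewhere. By (3),
$$\Phi_S(u_{n+1})=p_{\bar S}+\Delta p_M+Hp_M,\qquad p_M=(c_2x_M+w_M)/\|r^n\|.$$
Lemma 8 gives $\|w_M\|\lesssim\rho^{1/3}e$. By Lemma 1 and (18),
$$\|(Hw_M)_J\|\lesssim([J]+\rho^{4/3})\rho^{1/3}e.$$
Lemmas 7 and 8 bound the other terms. For $J\subset V_n$ with $|J|\le s$, we obtain
$$\|p_J\|+\|\Phi_S(u_{n+1})_J\|\lesssim[J]+\|x_J\|/e+\rho^{5/3}.$$
We have $e\gtrsim\rho_{n+1}^3$. Indeed, if $\rho_{n+1}\ge h$, this follows from $L_{n+1}\subset M$ and (2). Otherwise it follows from $M\ne\emptyset$ and (1). Also $\rho^{5/3}\asymp\rho_{n+1}^{10/9}$ and $\rho_{n+1}\le\omega^{15}$. So (13) gives $\rho^{5/3}\lesssim\omega^{3/2}\rho_{n+1}/\lambda_{n+1}$, and (H2) follows.

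This closes the induction and proves Theorem 1. $\square$

## 6 Conclusion

On Gaussian and linear vectors, ($f$-HTP) needs $\log_{3/2}W+O(1)$ further iterations after its index set reaches the sparsity. A geometric schedule with ratio $b$ grows by a factor of order $W^{\log_{3/2}b}$ in that time. Ratios up to $3/2$ fit within $O(s\ln N)$ measurements, and give exact recovery in $O(\ln s)$ iterations without knowledge of $s$. Larger ratios, including doubling, do not fit when $N$ is polynomial in $s$.

Theorem 1 is restricted to noiseless Gaussian measurements and to the range (7), whose constant is large and has not been optimized. Proposition 1 shows that the doubly logarithmic upper bound for (HTP) persists for all $N\ge m$. Whether the order remains exactly $3/2$ there is left open.
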